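\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\To}{\rightrightarrows}
\newcommand{\BB}{\mathcal B}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\meas}{meas}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Open problem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily The sum of the derivative and a superposition operator\\
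is maximally monotone under\\ a pointwise constraint qualification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Yao proved that a maximally monotone linear relation plus a subdifferential is
maximally monotone under Rockafellar's constraint qualification. His example of
a linear relation was the derivative on $L^1$. For an operator that constrains
the \emph{values} of a function, that qualification never holds. We ask whether
it can be imposed in the space of values instead.

We show that it can. Let $B$ be any maximally monotone operator on a Hilbert
space $H$ such that $\inte\dom B\ne\varnothing$ or $\dim H<\infty$. Then
$d/dt+B$ is maximally monotone on $L^p([0,1];H)$, $1\le p<\infty$, unless its
graph is empty. The reason is a pointwise estimate: the speed of a solution of
$u'+Bu\ni g$ is dominated by the Hardy--Littlewood maximal function of $g$.
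This gives maximal $L^q$-regularity for $1\le q\le\infty$, both endpoints
included. For convex gradient flows in $\RR^n$ the constant depends only on $n$,
and its optimal growth is exponential.
\end{abstract}

\section{Introduction}

Let $X$ be a real Banach space, paired with its dual $X^*$ by
$\scal{\cdot}{\cdot}$. An operator $A\colon X\To X^*$ has graph $\gra A$ and
domain $\dom A$. A pair $(z,z^*)$ is \emph{monotonically related} to $\gra A$ if
$\scal{z-x}{z^*-x^*}\ge0$ for all $(x,x^*)\in\gra A$. The operator is
\emph{monotone} if every pair in its graph has this property, and
\emph{maximally monotone} if, in addition, no other pair does. It is a
\emph{linear relation} if its graph is a linear subspace. We write $\inte$ for
the interior, $\aff$ for the affine hull, and $\partial f$ for the
subdifferential of a convex function $f$.

The letter $H$ denotes a nonzero separable real Hilbert space with norm
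$|\cdot|$, identified with its dual. If $B\colon H\To H$ is maximally monotone
and $y\in\dom B$, then $B^\circ y$ is the element of least norm in $By$. Given
$g\in L^1([0,T];H)$, a \emph{solution} of
\begin{equation}\label{e:evol}
u'+Bu\ni g
\end{equation}
is an absolutely continuous $u\colon[0,T]\to H$ that satisfies the inclusion
almost everywhere. The \emph{left maximal function} of $g$ is
\[
Mg(t)=\sup_{0\le s<t}\frac1{t-s}\int_s^t|g|,\qquad 0<t\le T.
\]

Rockafellar \cite{Rock70} showed that, in a reflexive space, the sum of two
maximally monotone operators is maximally monotone when the domain of one meets
the interior of the domain of the other. Recent counterexamples of Yang
\cite{Yang} and Bo\c{t} \cite{Bot} show that this fails in general Banach
spaces. It does hold for special summands. Yao \cite{Yao} proved it for
$A+\partial f$, where $A$ is a linear relation and
$\dom A\cap\inte\dom\partial f\neq\varnothing$. Borwein and Yao \cite{BY} then
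replaced $\partial f$ by an arbitrary maximally monotone operator.

Our question comes from \cite[Example~3.5]{Yao}, where $A$ is the derivative on
$L^1[0,1]$, studied by Phelps and Simons \cite[Example~4.3]{PS}, and
$f(x)=1/(1-\|x\|_1^2)$ is a barrier for the unit ball. What happens if the
barrier is applied to the values $x(t)$ rather than to $x$? From now on,
$1\le p<\infty$, $p'$ is the conjugate exponent, and
\begin{gather*}
X=L^p([0,1];H),\qquad X^*=L^{p'}([0,1];H),\\
\gra A=\{(x,x')\mid x\text{ is absolutely continuous},\ x(0)=0,\ x'\in X^*\}.
\end{gather*}
A maximally monotone $B\colon H\To H$ induces the \emph{superposition operator}
\[
\BB\colon X\To X^*\colon x\mapsto\{x^*\in X^*\mid x^*(t)\in B(x(t))\text{ a.e.}\}.
\]
If $\dom B\neq H$, then $\inte\dom\BB=\varnothing$, as one sees by changing a
function on a set of small measure. So the theorems above do not apply, and we
ask:
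\begin{quote}
\emph{For the sum $A+\BB$, is it enough to have an interior point in $H$ instead
of in $X$?}
\end{quote}

We prove that it is. The answer would be negative for a general linear relation
in place of $A$, and it would be negative on $L^1$ if no assumption were made on
$B$ (Example~\ref{ex:neg}). On $L^1$, the space of Yao's example, the result
amounts to saying that a bounded force $g$ produces a Lipschitz solution of
\eqref{e:evol}, however singular $B$ is at the boundary of its domain. The
closest earlier work is that of B\'enilan and Br\'ezis \cite{BB}. They obtained
weak solutions of bounded variation when $\inte\dom B\ne\varnothing$, and
absolutely continuous ones when $\dim H<\infty$. We obtain absolute continuity
in both cases, together with a bound $|u'(t)|\le C(1+Mg(t))$.

Section~\ref{s:aux} lists the known results that we use. In
Section~\ref{s:main} we prove the pointwise bound (Theorem~\ref{t:point}) and
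the sum theorem (Theorem~\ref{t:sum}). We then show that our constants have the
right order of growth and compare the results with earlier ones.

\section{Auxiliary Results}\label{s:aux}

In this section $B\colon H\To H$ is maximally monotone.

\begin{fact}[Rockafellar, Minty]\label{f:ball}
\emph{(See \cite[Theorem~2.28]{Phelps} and \cite[Theorem~12.41]{RW}.)}
If $z\in\inte\dom B$, then there are $r>0$ and $K\ge0$ such that
\begin{equation}\label{e:ball}
y\in\dom B\quad\text{and}\quad|B^\circ y|\le K\qquad\text{whenever }|y-z|\le r.
\end{equation}
If $\dim H<\infty$, then $\dom B$ has nonempty interior relative to $\aff\dom B$.
\end{fact}

\begin{fact}[Yosida approximation]\label{f:yos}
\emph{(See \cite[Chapter~II]{Brezis}.)}
For $\mu>0$ let $J_\mu=(\mathrm{Id}+\mu B)^{-1}$ and
$B_\mu=(\mathrm{Id}-J_\mu)/\mu$. Then $B_\mu\colon H\to H$ is maximally monotone
and $(1/\mu)$-Lipschitz, $B_\mu y\in B(J_\mu y)$ for $y\in H$, and
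$|B_\mu y|\le|B^\circ y|$ for $y\in\dom B$. If $B$ is a subdifferential, then
$B_\mu$ is the gradient of a convex function.
\end{fact}

\begin{fact}\label{f:contr}
\emph{(See \cite[Lemme~3.1]{Brezis}.)}
If $u$ and $v$ are solutions of $u'+Bu\ni g$ and $v'+Bv\ni h$, then
\[
|u(t)-v(t)|\le|u(s)-v(s)|+\int_s^t|g-h|\qquad(s\le t).
\]
Taking $v$ constant gives, for every $y\in\dom B$,
\begin{equation}\label{e:fejer}
|u(t)-y|\le|u(s)-y|+\int_s^t\big(|g|+|B^\circ y|\big)\qquad(s\le t).
\end{equation}
\end{fact}

\begin{fact}[Hardy--Littlewood]\label{f:HL}
\emph{(See \cite[Chapter~I, \S1]{Stein}.)}
Let $g\in L^1([0,T];H)$. Then $|g|\le Mg$ a.e., and
$\sigma\meas\{Mg>\sigma\}\le C\int_{\{|g|>\sigma/2\}}|g|$ for all $\sigma>0$,
with an absolute constant $C$. In particular, $\sigma\meas\{Mg>\sigma\}\to0$ as
$\sigma\to\infty$. If $g\in L^q$ and $1<q\le\infty$, then $Mg\in L^q$.
\end{fact}

\begin{fact}[Dunford]\label{f:dun}
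\emph{(See \cite[Section~IV.2]{DU}.)}
Every bounded, uniformly integrable sequence in $L^1([0,T];H)$ has a weakly
convergent subsequence.
\end{fact}

\begin{fact}[Rockafellar]\label{f:int}
\emph{(See \cite{Rock71}.)}
Let $\phi\colon H\to\left]-\infty,+\infty\right]$ be proper, lower
semicontinuous and convex. Then so is $f(x)=\int_0^1\phi(x(t))\,dt$ on $X$, and
$\partial f$ is the superposition operator induced by $\partial\phi$.
\end{fact}

\begin{fact}[Assouad]\label{f:ass}
\emph{(See \cite{Assouad}.)}
The interval $[-1,1]$ with the metric $|s-s'|^{1/2}$ admits a bi-Lipschitz
embedding into a finite-dimensional Euclidean space.
\end{fact}

The next inequality is the source of the variation bound in \cite{BB}. We
include its short proof.

\begin{lemma}[B\'enilan--Br\'ezis]\label{l:energy}
Assume \eqref{e:ball}. Let $u$ be a solution of \eqref{e:evol}, let $w=g-u'$,
and let $R\ge r$ satisfy $|u-z|\le R$ on $[0,T]$. Then, for $0\le a\le b\le T$,
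\begin{equation}\label{e:energy}
r\int_a^b|w|\le\tfrac12|u(a)-z|^2-\tfrac12|u(b)-z|^2+R\int_a^b\big(|g|+2K\big).
\end{equation}
\end{lemma}

\begin{proof}
Almost everywhere, $\scal{u-z-re}{w-B^\circ(z+re)}\ge0$ for all unit vectors
$e$. Taking the supremum over $e$ gives
$r|w|\le\scal{u-z}{g-u'}+K(R+r)$. Now integrate.
\end{proof}

\section{Main Result}\label{s:main}

We first treat Lipschitz operators, with bounds that do not involve the
Lipschitz constant. The idea is to look back from a time $t$ at the last moments
when $|Bu|$ crossed the levels $2\lambda_0,4\lambda_0,8\lambda_0,\dots$. The
chords from $u(t)$ to the corresponding points of the trajectory can have very
little positive correlation. An interior point makes them all lean in one
direction, so there cannot be many of them.

\begin{proposition}\label{p:lip}
Let $F\colon H\to H$ be monotone and Lipschitz, let $g\in L^1([0,T];H)$, let $u$
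be a solution of $u'+Fu=g$, and set $w=F\circ u$. Let $0<t\le T$.
\begin{enumerate}
\item[\rm(i)] Suppose that $0<r\le R$, that $|Fy|\le K$ whenever $|y-z|\le r$,
and that $|u-z|\le R$ on $[0,T]$. Then
\[
|w(t)|\le2^{28(R/r)^2}\max\{|w(0)|,\,K,\,Mg(t)\}.
\]
\item[\rm(ii)] Suppose that $\dim H=n$ and that $F=\nabla\phi$ with $\phi$
convex. Then
\[
|w(t)|\le2^{18n}\max\{|w(0)|,\,Mg(t)\}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We may suppose that $G=Mg(t)$ is finite. Take $\lambda_0>0$ with
$\lambda_0\ge\max\{|w(0)|,G\}$, to be specified below, and put
$\lambda_k=2^k\lambda_0$. Suppose that
\begin{equation}\label{e:large}
|w(t)|>\lambda_N
\end{equation}
for an integer $N\ge1$. We shall bound $N$. For $1\le k\le N$ set
\begin{gather*}
a_k=\max\{s\in[0,t]\mid|w(s)|\le\lambda_k\},\\
h_k=t-a_k,\qquad x_k=u(a_k)-u(t),\qquad\ell_k=\int_{a_k}^t|w|.
\end{gather*}
Since $w$ is continuous, we have $a_1<\dots<a_N<t$, $|w(a_k)|=\lambda_k$, and
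$|w|>\lambda_k$ on $\left]a_k,t\right]$.

Apply \eqref{e:fejer} with $y=u(a_k)$, first for $s=a_k$ and then for $s=a_j$.
As $G\le\lambda_k$, we get
\begin{align}
|x_k|&\le2\lambda_kh_k\le2\ell_k,\label{e:chord}\\
|x_k|&\le|x_k-x_j|+2\lambda_kh_j\qquad(k<j).\label{e:chord2}
\end{align}
By \eqref{e:chord2} and the inequality
$\alpha^2-\beta^2\le2\alpha(\alpha-\beta)$, we have
$|x_k|^2-|x_k-x_j|^2\le4\lambda_kh_j|x_k|$. That is,
\begin{equation}\label{e:angle}
2\scal{x_k}{x_j}\le|x_j|^2+4\lambda_kh_j|x_k|\qquad(k<j).
\end{equation}

(i): Put $\rho=R/r\ge1$, take any $m>\max\{|w(0)|,K,G\}$, and let
$\lambda_0=3\rho m$.

For $s\in\left]a_k,t\right]$, the levels $\lambda_j$ with $a_j<s$ are all less
than $|w(s)|$, so their sum is at most $2|w(s)|$. Integrating in $s$ gives
$\sum_{j\ge k}\lambda_jh_j\le2\ell_k$. Hence, by \eqref{e:chord},
\begin{equation}\label{e:sum}
\sum_{j=k}^N|x_j|\le4\ell_k.
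\end{equation}
Let $y_k=x_k/\ell_k$. From \eqref{e:chord} and \eqref{e:angle},
\[
|y_k|^2\le\frac{2|x_k|}{\ell_k},\qquad
2\scal{y_k}{y_j}\le\frac{2|x_j|}{\ell_k}+8\cdot2^{k-j}\qquad(k<j).
\]
Adding these inequalities and using \eqref{e:sum}, we obtain
\begin{equation}\label{e:bessel}
\Big|\sum_{k=1}^Ny_k\Big|^2
\le\sum_{k=1}^N\Big(\frac2{\ell_k}\sum_{j=k}^N|x_j|+8\Big)\le16N.
\end{equation}

Next we use Lemma~\ref{l:energy} on $[a_k,t]$. The last term in
\eqref{e:energy} is at most $3Rmh_k=r\lambda_0h_k\le2^{-k}r\ell_k$. Thus
\begin{equation}\label{e:lean}
(1-2^{-k})\,r\ell_k\le\tfrac12|u(a_k)-z|^2-\tfrac12|u(t)-z|^2
=\scal{x_k}{u(t)-z}+\tfrac12|x_k|^2.
\end{equation}
The case $k=1$ shows that $\ell_1\le R^2/r$. Dividing \eqref{e:lean} by $\ell_k$
and using \eqref{e:chord} gives
\[
(1-2^{-k})\,r\le\scal{y_k}{u(t)-z}+|x_k|.
\]
Sum over $k$. By \eqref{e:bessel} and \eqref{e:sum},
\[
(N-1)r\le4R\sqrt N+4\ell_1\le4R\sqrt N+4R^2/r.
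\]
Hence $N\le4\rho\sqrt N+5\rho^2$, which means that $N\le25\rho^2$. So
\eqref{e:large} fails for $N=\lfloor25\rho^2\rfloor+1$, and
\[
|w(t)|\le6\rho\,2^{25\rho^2}m\le2^{28\rho^2}m.
\]
This proves (i).

(ii): Take any $m>\max\{|w(0)|,G\}$ and let $\lambda_0=8m$, so that
$G\le\lambda_k/16$ for $k\ge1$. We claim that
\begin{equation}\label{e:long}
|x_k|\ge(\lambda_k-G)h_k\ge\tfrac{15}{16}\lambda_kh_k.
\end{equation}
Write $\lambda=\lambda_k$ and consider the Pasch--Hausdorff envelope
\[
\psi(x)=\min_{y\in H}\big(\phi(y)+\lambda|x-y|\big).
\]
The minimum is attained, because $|\nabla\phi(u(0))|<\lambda$ makes the
minimized function coercive. The function $\psi$ is $\lambda$-Lipschitz.

Let $s\in\left]a_k,t\right[$ be a point where $u$ and $\psi\circ u$ are
differentiable and the equation holds, and let $y$ be a minimizer for $x=u(s)$.
Then $y\ne u(s)$, since $|w(s)|>\lambda$. Hence $\nabla\phi(y)=\lambda e$ with
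$e=(u(s)-y)/|u(s)-y|$, and monotonicity gives $\scal{e}{w(s)}\ge\lambda$. The
function $\phi(y)+\lambda|u(\cdot)-y|$ majorizes $\psi\circ u$ and agrees with
it at $s$. Therefore
\[
(\psi\circ u)'(s)=\lambda\scal{e}{g(s)-w(s)}\le\lambda\big(|g(s)|-\lambda\big).
\]
Integration yields
$-\lambda|x_k|\le\psi(u(t))-\psi(u(a_k))\le\lambda(G-\lambda)h_k$, which proves
\eqref{e:long}.

Now let $k<N$, and let $v$ solve $v'+Fv=0$ on $[a_k,t]$ with $v(a_k)=u(a_k)$. By
Fact~\ref{f:contr}, $|u-v|\le Gh_k$ on this interval, and
$|v(s+\sigma)-v(s)|\le|v(a_k+\sigma)-v(a_k)|\le\lambda_k\sigma$. With
\eqref{e:long} this gives
\[
|x_{k+1}|\le\lambda_kh_{k+1}+2Gh_k\le\tfrac8{15}|x_{k+1}|+\tfrac2{15}|x_k|.
\]
In particular, $|x_{k+1}|\le\frac12|x_k|$. Let
$c_{kj}=\scal{x_k}{x_j}/(|x_k||x_j|)$. By \eqref{e:angle} and \eqref{e:long},
\[
c_{kj}\le\frac{|x_j|}{2|x_k|}+\frac{2\lambda_kh_j}{|x_j|}
\le3\cdot2^{k-j}\qquad(k<j).
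\]
We finish as in the linear programming proof of Rankin's bound for spherical
codes (see \cite{DGS}). The matrix $(c_{kj})$ is positive semidefinite, with
trace $N$ and rank at most $n$. So $\sum_{k,j}c_{kj}\ge0$ and
$\sum_{k,j}c_{kj}^2\ge N^2/n$. Since $c+c^2\le2\max\{c,0\}$ for $|c|\le1$,
\[
\frac{N^2}n\le\sum_{k,j}(c_{kj}+c_{kj}^2)\le2N+12\sum_{k<j}2^{k-j}\le14N.
\]
Thus \eqref{e:large} fails for $N=14n+1$, and
$|w(t)|\le2^{14n+4}m\le2^{18n}m$.
\end{proof}

\begin{theorem}[Pointwise bound]\label{t:point}
Let $B\colon H\To H$ be maximally monotone, and suppose that
$\inte\dom B\ne\varnothing$ or $\dim H<\infty$. For every $u_0\in\dom B$ and
$g\in L^1([0,T];H)$, there is a unique solution $u$ of \eqref{e:evol} with
$u(0)=u_0$. It has the following properties.
\begin{enumerate}
\item[\rm(i)] If \eqref{e:ball} holds and $R\ge r$ satisfies $|u-z|\le R$ on
$[0,T]$, then
\[
|u'(t)|\le2^{29(R/r)^2}\max\{|B^\circ u_0|,\,K,\,Mg(t)\}\quad\text{for a.e.\ }t.
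\]
\item[\rm(ii)] If $\dim H=n$ and $B$ is the subdifferential of a proper lower
semicontinuous convex function, then
\[
|u'(t)|\le2^{19n}\max\{|B^\circ u_0|,\,Mg(t)\}\quad\text{for a.e.\ }t.
\]
\item[\rm(iii)] If $1\le q\le\infty$ and $g\in L^q([0,T];H)$, then
$u'\in L^q([0,T];H)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Uniqueness follows from Fact~\ref{f:contr}. We consider two cases.

\emph{Case 1}: $\inte\dom B\ne\varnothing$.

Fix $z,r,K$ satisfying \eqref{e:ball}. By Fact~\ref{f:yos}, every $B_\mu$
satisfies \eqref{e:ball} with the same data. Let $u_\mu$ solve
$u_\mu'+B_\mu u_\mu=g$ with $u_\mu(0)=u_0$, and put $w_\mu=B_\mu\circ u_\mu$. By
\eqref{e:fejer},
\[
|u_\mu-z|\le R_0:=r+|u_0-z|+\|g\|_1+KT.
\]
Set $C_0=2^{28(R_0/r)^2}$ and $m=\max\{|B^\circ u_0|,K\}$.
Proposition~\ref{p:lip}(i) gives
\begin{equation}\label{e:dom}
|w_\mu(t)|\le C_0\max\{m,Mg(t)\}\qquad(0<t\le T).
\end{equation}

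We claim that $(w_\mu)$ is bounded in $L^1$ and uniformly integrable. Let
$\lambda>C_0m$, and let $\left]a,b\right[$ be a component of the open set
$E=\{t\in\left]0,T\right[\mid|w_\mu(t)|>\lambda\}$. Then $|w_\mu(a)|\le\lambda$,
so \eqref{e:fejer} yields
\[
\tfrac12|u_\mu(a)-z|^2-\tfrac12|u_\mu(b)-z|^2
\le R_0|u_\mu(a)-u_\mu(b)|\le R_0\int_a^b\big(|g|+\lambda\big).
\]
Insert this in \eqref{e:energy} and sum over the components. Since
$E\subseteq\{Mg>\lambda/C_0\}$ by \eqref{e:dom}, we find
\[
r\int_{\{|w_\mu|>\lambda\}}|w_\mu|
\le R_0\int_{\{Mg>\lambda/C_0\}}\big(2|g|+2K+\lambda\big).
\]
The right side is independent of $\mu$, and by Fact~\ref{f:HL} it tends to $0$
as $\lambda\to\infty$. This proves the claim.

It follows that $(u_\mu)$ is uniformly equicontinuous. So is $(\mu w_\mu)$,
because $\mu B_\mu$ is nonexpansive. As $\mu w_\mu\to0$ in $L^1$ when
$\mu\downarrow0$, this convergence is uniform. We have
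$w_\mu\in B(u_\mu-\mu w_\mu)$, so the monotonicity of $B$ gives
\[
\tfrac12|u_\mu(t)-u_\nu(t)|^2=-\int_0^t\scal{u_\mu-u_\nu}{w_\mu-w_\nu}
\le\|\mu w_\mu-\nu w_\nu\|_\infty\,\|w_\mu-w_\nu\|_1.
\]
Hence $u_\mu$ converges uniformly to some $u$. By Fact~\ref{f:dun}, $w_\mu$
converges weakly in $L^1$ to some $w$ along a sequence $\mu\downarrow0$. Then
$u(t)=u_0+\int_0^t(g-w)$. For $(y,y^*)\in\gra B$ and $a<b$,
\[
\int_a^b\scal{u-y}{w-y^*}=\lim\int_a^b\scal{u_\mu-\mu w_\mu-y}{w_\mu-y^*}\ge0.
\]
So at every Lebesgue point $t$ of $w$, the pair $(u(t),w(t))$ is monotonically
related to $\gra B$ and therefore belongs to it. Thus $u$ is a solution.

Let $R$ be as in (i) and let $R'>R$. For small $\mu$,
Proposition~\ref{p:lip}(i) applies to $u_\mu$ with $R'$ in place of $R$. An
a.e.\ bound on the norm defines a closed convex subset of $L^1$, so it passes to
the weak limit. Letting $R'\downarrow R$, we get
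$|w|\le2^{28(R/r)^2}\max\{m,Mg\}$ a.e. Since $|u'|\le|w|+Mg$ a.e., (i) follows.
In the same way, (ii) follows from Proposition~\ref{p:lip}(ii). Statement (iii)
holds for $q=1$ because $u$ is absolutely continuous, and for $q>1$ by (i) and
Fact~\ref{f:HL}.

\emph{Case 2}: $\dim H<\infty$.

Let $H_0=\aff\dom B-u_0$, and let $P$ be the orthogonal projector onto $H_0$. By
maximality, the values of $B$ are invariant under translation by $H_0^\perp$.
Hence
\[
B(u_0+y)=B_0y+H_0^\perp\quad(y\in H_0),\qquad\text{where }B_0y=H_0\cap B(u_0+y).
\]
If $H_0=\{0\}$, the solution is constant. Otherwise $B_0$ is maximally monotone
on $H_0$, and its domain has an interior point by Fact~\ref{f:ball}. If
$B=\partial\phi$, then $B_0$ is contained in the subdifferential of
$\phi(u_0+\cdot)|_{H_0}$, and so equals it. Case~1 provides a solution of
$v'+B_0v\ni Pg$ with $v(0)=0$, and $u=u_0+v$ solves \eqref{e:evol}. Since
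$B_0^\circ0=B^\circ u_0$ and $|Pg|\le|g|$, properties (ii) and (iii) carry over
from $v$ to $u$.
\end{proof}

We can now answer the question of the introduction.

\begin{theorem}[Sum theorem]\label{t:sum}
Let $1\le p<\infty$, let $B\colon H\To H$ be maximally monotone, and suppose
that $\inte\dom B\ne\varnothing$ or $\dim H<\infty$. If
$\dom A\cap\dom\BB\neq\varnothing$, and in particular if $0\in\dom B$, then
$A+\BB$ is maximally monotone on $L^p([0,1];H)$ and surjective.
\end{theorem}

\begin{proof}
The sum is monotone, because $\BB$ is monotone and
$\scal{x}{x'}=\frac12|x(1)|^2$ for $x\in\dom A$.

Take $x\in\dom A$ and $x^*\in\BB x$, and choose $t_0\in\left]0,1\right[$ with
$x(t_0)\in\dom B$. Given $g\in X^*$, extend it to $[-t_0,1]$ by
\[
g(t)=x^*(-t)-x'(-t)\qquad(-t_0\le t<0).
\]
By Theorem~\ref{t:point}, \eqref{e:evol} has a solution $u$ on $[-t_0,1]$ with
$u(-t_0)=x(t_0)$ and $u'\in L^{p'}$. On $[-t_0,0]$ the function
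$t\mapsto x(-t)$ solves the same problem, so $u(0)=x(0)=0$. Therefore
$g\in(A+\BB)(u|_{[0,1]})$, and $A+\BB$ is surjective.

By Fact~\ref{f:contr}, $S=(A+\BB)^{-1}\colon X^*\to X$ is single-valued and
nonexpansive. We conclude with Minty's argument. Let $(z,z^*)\in X\times X^*$ be
monotonically related to $\gra(A+\BB)$. Then
\[
\scal{S(z^*+\varepsilon h)-z}{h}\ge0\qquad(h\in X^*,\ \varepsilon>0).
\]
Letting $\varepsilon\downarrow0$ gives $Sz^*=z$, that is,
$(z,z^*)\in\gra(A+\BB)$.
\end{proof}

\begin{corollary}\label{c:sub}
Let $\phi$ and $f$ be as in Fact~\ref{f:int}, and suppose that
$\inte\dom\partial\phi\ne\varnothing$ or $\dim H<\infty$. Then $A+\partial f$ is
maximally monotone if and only if $\dom A\cap\dom\partial f\ne\varnothing$.
\end{corollary}

\begin{proof}
An operator with empty graph is not maximally monotone. The converse follows
from Fact~\ref{f:int} and Theorem~\ref{t:sum}.
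\end{proof}

Following \cite{BB}, call $u$ a \emph{weak solution} of \eqref{e:evol} if it is
a uniform limit of solutions of $u_k'+Bu_k\ni g_k$ with $g_k\to g$ in $L^1$. Its
initial value need only lie in the closure of $\dom B$.

\begin{corollary}\label{c:weak}
Let $B$ be maximally monotone with $\inte\dom B\neq\varnothing$, and let
$g\in L^1([0,T];H)$. Then every weak solution of \eqref{e:evol} is absolutely
continuous and is a solution.
\end{corollary}

\begin{proof}
By Lemma~\ref{l:energy}, the functions $w_k=g_k-u_k'$ are bounded in $L^1$. By
Fatou's lemma, for a.e.\ $s$ the sequence $w_k(s)\in B(u_k(s))$ has a bounded,
and hence a weakly convergent, subsequence. For such $s$, maximality gives
$u(s)\in\dom B$. Theorem~\ref{t:point} then provides a solution on $[s,T]$
starting from $u(s)$, and it equals $u$ by Fact~\ref{f:contr}.
Lemma~\ref{l:energy} bounds $\int_s^T|u'|$ independently of $s$. Since $u$ is
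continuous at $0$, it remains to let $s\downarrow0$.
\end{proof}

\subsection{Examples and comments}

\begin{example}\label{ex:barrier}
Let $X=L^1([0,1];H)$, and let $\phi$ be a proper lower semicontinuous convex
function whose domain is a bounded neighbourhood of $0$. One choice is the
pointwise form of Yao's barrier: $\phi(y)=1/(1-|y|^2)$ for $|y|<1$, and
$+\infty$ otherwise. By Corollary~\ref{c:sub}, $A+\partial f$ is maximally
monotone. However,
\[
\dom A\subseteq\bigcup_{\lambda>0}\lambda(\dom A-\dom\partial f)
\subseteq L^\infty([0,1];H).
\]
The cone in the middle is thus dense in $X$ but not closed. Both Rockafellar's
condition and the weaker Attouch--Br\'ezis condition, which asks that this cone
be a closed subspace, fail.
\end{example}

\begin{example}\label{ex:neg}
(a) \emph{The derivative cannot be replaced by an arbitrary maximally monotone
linear relation.} Let $H=\RR$, let $\phi$ be the indicator function of $[-1,1]$,
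let $e(t)=t$, and let $\gra A_1=\RR e\times\{e\}^\perp$. The domain of
$A_1+\partial f$ is $\{\alpha e\mid|\alpha|\le1\}$. On this set
$\partial f=\{0\}$, since $|\alpha e|<1$ a.e. Hence $A_1$ is a proper monotone
extension of $A_1+\partial f$.

(b) \emph{The hypothesis on $B$ cannot be dropped.} Let $p=1$, $H=\ell^2$ and
$\phi(y)=\frac12\sum_{j\ge1}4^jy_j^2$. Let $g_j$ be the characteristic function
of $\left]1-2\cdot4^{-j},1-4^{-j}\right[$. These intervals are disjoint, so
$g=(g_j)\in X^*$. Put
\[
u_j(t)=\int_0^te^{-4^j(t-s)}g_j(s)\,ds.
\]
Then $0\le u_j\le4^{-j}$, so $u=(u_j)\in X$. Also $4^ju_j\ge e^{-2}$ on
$[1-4^{-j},1]$, so $(4^ju_j)\notin L^\infty([0,1];\ell^2)$ and
$u\notin\dom\partial f$. If $(x,x^*)\in\gra(A+\partial f)$ and
$\delta_j=u_j-x_j$, then
\[
\scal{u-x}{g-x^*}=\sum_j\int_0^1\delta_j(\delta_j'+4^j\delta_j)\ge0.
\]
Thus $A+\partial f$ is not maximally monotone, although its graph contains
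$(0,0)$.
\end{example}

The last example shows that an arbitrarily small force can increase the speed of
a convex gradient flow by a factor exponential in the dimension.

\begin{example}\label{ex:sharp}
There are $c>0$ and $d\in\NN$ with the following property. Let $m\in\NN$,
$\varepsilon>0$ and $n=d(m+1)+2$. Then there exist a polyhedral convex function
$\phi\colon\RR^n\to\RR$, a step function $g$, and a solution $u$ of
$u'+\partial\phi(u)\ni g$ on an interval $[0,T]$ such that
\[
|g|\le\varepsilon,\qquad|(\partial\phi)^\circ u(0)|\le\sqrt2,\qquad
|u'|\ge e^{cm}\ \text{ near }T.
\]
Moreover, the hypotheses of Theorem~\ref{t:point}(i) hold with $K=0$ and
$R/r=3\sqrt n$. \emph{Hence the constants in Theorem~\ref{t:point}(i) and (ii)
cannot be replaced by $2^{o((R/r)^2)}$ and $2^{o(n)}$.}
\end{example}

\begin{proof}
\emph{A curve of gradients.} Translate the curve of Fact~\ref{f:ass} into the
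positive orthant, append a coordinate equal to $1$, and project radially onto
the unit sphere. This projection is bi-Lipschitz on the curve. We obtain $d$,
$c>0$ and a $\frac12$-H\"older map $\gamma\colon[-1,1]\to\RR^d_+$ with
\[
|\gamma(s)|=1,\qquad\scal{\gamma(s)}{\gamma(s')}\le1-2c|s-s'|\le e^{-2c|s-s'|}.
\]
Let $\Gamma(s)=\cos(\pi s/2)\gamma(s)$ for $|s|\le1$, and $\Gamma(s)=0$
otherwise. For $s\in[0,m]$ set
\[
\theta(s)=\big(\Gamma(s),\Gamma(s-1),\dots,\Gamma(s-m)\big)\in\RR_+^{n-2},
\qquad V(s)=e^{cs}\theta(s).
\]
Then $|\theta(s)|=1$. Below, $0\le s\le s'\le m$ and $\sigma=s'-s$. The
Cauchy--Schwarz inequality, applied to the cosine weights, gives
$\scal{\theta(s)}{\theta(s')}\le e^{-2c\sigma}$. Since $V$ is
$\frac12$-H\"older, there is therefore a constant $L$ such that
\begin{equation}\label{e:V}
\begin{aligned}
\scal{V(s')-V(s)}{V(s)}&\le e^{-c\sigma}-1,\\
\scal{V(s')-V(s)}{V(s')}&\le|V(s')-V(s)|^2\le L\sigma.
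\end{aligned}
\end{equation}

Identify the last two coordinates of $\RR^n$ with $\mathbb C$. For $\omega>0$
and $\beta=\omega^{-3/4}$ put
\[
W(s)=\big(V(s),\,e^{i\omega s}\big),\qquad
Y(s)=\big(V(s),\,(1-i\beta)e^{i\omega s}\big).
\]
Then $|W-Y|=\beta$, and by \eqref{e:V},
\begin{align}
\scal{W(s')-W(s)}{Y(s)}
&\le(e^{-c\sigma}-1)+(\cos\omega\sigma-1-\beta\sin\omega\sigma),\label{e:a}\\
\scal{W(s')-W(s)}{Y(s')}
&\le L\sigma+1-\cos\omega\sigma-\beta\sin\omega\sigma.\label{e:b}
\end{align}
Fix $\omega$ so large that $\beta\le\varepsilon$,
$\beta^2/2\le1-e^{-c\pi/\omega}$ and $\beta\omega>L$. The second bracket in
\eqref{e:a} is nonpositive for $\sigma\le\pi/\omega$, and it never exceeds
$\sqrt{1+\beta^2}-1\le\beta^2/2$. So the right side of \eqref{e:a} is always
nonpositive. The right side of \eqref{e:b} is
$(L-\beta\omega)\sigma+O(\sigma^2)$, which is negative for $\sigma=m/N$ if $N$
is a large integer. With $W_k=W(km/N)$ and $Y_k=Y(km/N)$ for $0\le k\le N$, we
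have
\begin{equation}\label{e:ab}
\scal{W_j-W_k}{Y_k}\le0\quad(k<j),\qquad
\scal{W_k-W_{k-1}}{Y_k}<0\quad(k\ge1).
\end{equation}

\emph{The trajectory.} We choose times $0=t_0<t_1<\dots<t_{N+1}=T$ successively.
Let $u$ be continuous, with $u(0)=0$ and $u'=-Y_k$ on
$\left]t_k,t_{k+1}\right[$. Let $\alpha_k$ be the affine function with gradient
$W_k$ determined by $\alpha_0(0)=0$ and
$\alpha_k(u(t_k))=\alpha_{k-1}(u(t_k))$. We arrange that
\begin{equation}\label{e:past}
\alpha_j(u(t))<\alpha_k(u(t))\qquad(j<k,\ t_k<t\le t_{k+1}).
\end{equation}
For $j=k-1$ this follows from the second inequality in \eqref{e:ab}. For $j<k-1$
the strict inequality holds at $t=t_k$ by induction, so it persists if $t_{k+1}$
is close enough to $t_k$.

Now fix $j$, and consider the continuous function on $[0,t_j]$ that equals
$(\alpha_j-\alpha_k)\circ u$ on $[t_k,t_{k+1}]$ for each $k<j$. It is
nondecreasing by the first inequality in \eqref{e:ab}, and it vanishes at $t_j$.
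So it is nonpositive. Together with \eqref{e:past}, this shows that
$\max_j\alpha_j=\alpha_k$ on $u([t_k,t_{k+1}])$.

Let $\kappa$ be the minimum of $\max_j\alpha_j$ on $u([0,T])$, and set
\[
\phi=\max\{\kappa,\alpha_0,\dots,\alpha_N\},\qquad
g=W_k-Y_k\ \text{ on }\left]t_k,t_{k+1}\right[.
\]
Then $W_k\in\partial\phi(u(t))$ on $[t_k,t_{k+1}]$, so $u$ is a solution. Also
$|g|=\beta\le\varepsilon$, $|W_0|=\sqrt2$ and $|Y_N|\ge e^{cm}$.

\emph{The ball.} Let $\mathbf1=(1,\dots,1,0,0)$ and $z=-2r\mathbf1$. Since $V$
has nonnegative coordinates and $|V|\ge1$, we have
$\scal{\mathbf1}{W_k}\ge|W_k|/\sqrt2$. Hence
$\alpha_k(y)\le\alpha_k(0)-(\sqrt2-1)r$ whenever $|y-z|\le r$. For large $r$,
the function $\phi$ therefore takes its minimum value $\kappa$ on this ball, so
\eqref{e:ball} holds with $K=0$. Also $|u-z|\le3r\sqrt n$ for large $r$.
\end{proof}

\begin{remark}
We compare our results with the closest published ones that we know.
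\begin{itemize}
\item The theorems of Yao \cite[Theorem~3.1]{Yao} and of Borwein and Yao
\cite[Theorem~3.1]{BY} allow any maximally monotone linear relation, but they
need an interior point in $X$. They do not cover Example~\ref{ex:barrier}. By
Example~\ref{ex:neg}(a), Theorem~\ref{t:sum} has no counterpart in their
generality.

\item Br\'ezis \cite[Th\'eor\`eme~3.6]{Brezis} proved maximal $L^2$-regularity
for subdifferentials; see \cite{AH} for a recent account. This gives the case
$p=2$ of Corollary~\ref{c:sub} with no interior point. It does not apply to
other monotone operators, and by Example~\ref{ex:neg}(b) it does not extend to
$p=1$.

\item Absolute continuity of weak solutions in finite dimensions is due to
B\'enilan and Br\'ezis \cite{BB}. When $\inte\dom B\ne\varnothing$ and $H$ is
arbitrary, Corollary~\ref{c:weak} improves their conclusion from bounded
variation to absolute continuity.

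\item Lipschitz solutions are classical when $g$ has bounded variation, and when
$g$ is bounded, $\dom B$ is closed and $B^\circ$ is locally bounded; see
\cite[Chapter~III]{Brezis}. Theorem~\ref{t:point} needs no regularity of $g$ and
no control of $B^\circ$ near the boundary of its domain.

\item By Baillon's theorem \cite{Baillon}, an unbounded linear generator on a
Hilbert space never has maximal regularity for the supremum norm.
Example~\ref{ex:neg}(b) is a standard instance. Theorem~\ref{t:point} shows that
this obstruction disappears for nonlinear operators whose domain has an interior
point.

\item Manselli and Pucci \cite{MP} bounded the \emph{length} of an unforced
steepest descent curve in $\RR^n$ by a dimensional multiple of its diameter.
Theorem~\ref{t:point}(ii) is a dimensional bound for the \emph{speed} of a
forced one. It needs $B$ to be a subdifferential. Indeed, on $\RR^2=\mathbb C$
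take $By=i\omega y$ and $g(t)=e^{-i\omega t}$. The solution
$u(t)=te^{-i\omega t}$ has $|u'(1)|\ge\omega$.
\end{itemize}
\end{remark}

\begin{problem}
Characterize the maximally monotone linear relations $A_1$ on $L^p([0,1];H)$
such that $A_1+\BB$ is maximally monotone for every maximally monotone
$B\colon H\To H$ with $0\in\inte\dom B$.
\end{problem}

\end{document}
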